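# A Short Proof of the Statistical Inconsistency of Minimum Flip-Cost Perfect Phylogenies

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy mutation matrix can be fitted to a perfect phylogeny by flipping entries at minimum total cost. Satas, Myers and Shah proved that this estimator is statistically inconsistent under independent errors: for all positive flip costs and all false negative and false positive rates in $(0,1/2)$, there is a true tree, with suitable edge lengths, that does not uniquely minimize the expected cost.

We prove their theorem in a few lines. On three leaves, a symmetry reduces the cost difference between two trees to a single product, whose expectation follows from independence. The proof needs no table of costs or probabilities and no limiting argument, and it gives explicit edge lengths. A second short argument, by coupling, recovers their extension to trees of any size: of any two trees one nearest-neighbor interchange apart, at least one, taken as the true tree with suitable edge lengths, has strictly larger expected cost than the other.

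**2012 ACM Subject Classification** Applied computing → Computational genomics; Mathematics of computing → Probability and statistics

**Keywords and phrases** Perfect Phylogeny, Minimum Flip, Statistical Consistency, Symmetry, Coupling

## 1 Introduction

In a perfect phylogeny, the cells that carry a mutation are exactly the leaves below one edge of a tree. Exact data of this kind are easy to analyze [3], but single-cell sequencing both misses mutations and reports spurious ones. A standard remedy is to charge a price for each altered entry of the data and to select the tree that can be fitted most cheaply [1]. Variants of this objective are used to reconstruct tumor histories [6, 9].

Satas, Myers and Shah [8] showed that more data need not lead this estimator to the true tree, whatever positive prices are chosen. Their proof has three steps. It splits the expected cost into contributions from individual edges. It then tabulates, for the eight patterns on three leaves, the probability of each pattern and its minimum cost on each of two trees. Finally, it applies a lemma that moves edge length onto an unfavorable edge. A separate and longer argument treats neighboring trees of any size. We know of no other proof.

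In this work, we replace the three steps by one identity. For the trees $((A,B),C)$ and $(A,(B,C))$, the difference in cost on an observed pattern $\hat{\mathbf x}$ is a positive multiple of $\hat x_B(\hat x_A-\hat x_C)$. This follows from symmetry, without working out any nonzero flip cost. Taking expectations proves the theorem (Section 3.2). For neighboring trees of any size, we show that the cost difference is monotone in the entries of the two exchanged subtrees, and we compare two mutations under the same noise (Section 3.3). The identity also determines exactly which three-leaf edge lengths give consistency (Section 3.4). No result of [8] is used in the proofs.

### 1.1 Related work

**Inconsistency of flip-cost objectives.** The main theorem, its extension to neighboring trees, and the fact that the estimator can be positively misleading are Theorem 7, Lemma 10 and Proposition 12 of [8]. We keep their three-leaf trees and their choice of a long outgroup edge. For larger trees we keep their plan of comparing one shared edge from each exchanged subtree, and our monotonicity step is a form of what they call cost asymmetry. Our contribution is the shorter arguments, together with the explicit conditions on edge lengths. Coupling through common noise is a standard technique [5].

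**Related failures of consistency.** Felsenstein [2] showed that long branches can mislead parsimony, and Mossel, Roch and Steel [7] showed that maximizing likelihood over ancestral states can be inconsistent. The closest precursor is the work of Han and Molloy [4] on perfect phylogenies with unbiased errors and missing entries. They proved that quartet frequencies are not misleading when the two error rates do not sum to one, whereas false positives can make an incorrect rooted triplet more probable than the correct one. The expectation in our Lemma 4 is a comparison of triplet probabilities of this kind.

## 2 Background

### 2.1 Perfect phylogenies

We use the model of [8]. A *tree* is a rooted binary tree on $n$ labeled leaves, with a trunk edge above its first branching. The *cluster* of an edge $e$ is the set of leaves below it, and its *pattern* $\mathbf x_e\in\{0,1\}^n$ is the indicator vector of that set. The true tree $T^*$ has edge lengths $\mathbf p=(p_e)$, which are positive and sum to $1$. A mutation falls on edge $e$ with probability $p_e$ and then has true pattern $\mathbf x=\mathbf x_e$.

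**Observation model.** The observed pattern $\hat{\mathbf x}$ is obtained from $\mathbf x$ by independently changing each $1$ to $0$ with probability $\alpha$ and each $0$ to $1$ with probability $\beta$, where $\alpha,\beta\in(0,1/2)$. Writing $\gamma=1-\alpha-\beta>0$, we have

$$\mathbb E[\hat x_i\mid \mathbf x]=\beta+\gamma x_i. \tag{1}$$

The data consist of $m$ independent observed patterns.

### 2.2 The minimum flip-cost perfect phylogeny problem (MFCP)

Given weights $w_P,w_N>0$, define

$$\operatorname{cost}(\mathbf x;\hat{\mathbf x})=w_P\,|\{i:x_i=1,\ \hat x_i=0\}|+w_N\,|\{i:x_i=0,\ \hat x_i=1\}|,$$

$$C(T,\hat{\mathbf x})=\min_{e\in E(T)}\operatorname{cost}(\mathbf x_e;\hat{\mathbf x}).$$

The MFCP estimator returns a tree $T$ that minimizes the sum of $C(T,\hat{\mathbf x})$ over the $m$ observed patterns.

Two properties are immediate from the definition. First, $C(T,\hat{\mathbf x})$ is zero if $\hat{\mathbf x}$ is the pattern of an edge of $T$, and positive otherwise. Second, it is unchanged if the same relabeling of leaves is applied to $T$ and to $\hat{\mathbf x}$.

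## 3 Inconsistency of the Minimum Flip-Cost Objective

### 3.1 Inconsistency

For a candidate tree $T$ and one mutation generated from $(T^*,\mathbf p)$, let

$$\Delta_{\mathbf p}(T,T^*)=\mathbb E\big[C(T,\hat{\mathbf x})-C(T^*,\hat{\mathbf x})\big].$$

► **Definition 1** (Consistency). *The MFCP objective is consistent at $(T^*,\mathbf p)$ if $\Delta_{\mathbf p}(T,T^*)>0$ for every tree $T\ne T^*$.*

► **Remark 2.** All our counterexamples have $\Delta_{\mathbf p}(T,T^*)<0$, so they do not depend on how ties are broken. Almost surely, the estimator rejects $T^*$ for all large $m$ (Appendix A).

► **Theorem 3** (Inconsistency of MFCP [8]). *Let $w_P,w_N>0$ and $\alpha,\beta\in(0,1/2)$ be arbitrary. Then the MFCP objective fails to be consistent at some $(T^*,\mathbf p)$. Specifically, it fails for $T^*=((A,B),C)$ whenever the edge above leaf $C$ has length at least $1/(1+\beta)$.*

**Intuition: false positives attach a leaf to a long edge**

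The trees $((A,B),C)$ and $(A,(B,C))$ disagree on whether $B$ belongs with $A$ or with $C$. The objective decides by counting which of the two is more often observed together with $B$. A false positive at $B$ is as likely to accompany a mutation private to $C$ as one private to $A$. If $C$ has enough private mutations, these coincidences outnumber the mutations that $A$ and $B$ really share.

### 3.2 Inconsistency of MFCP: a three-leaf identity

Write patterns in the order $A,B,C$. Let $p_A,p_B,p_C$ be the lengths of the leaf edges of $((A,B),C)$, and let $p_{AB}$ be the length of the edge with pattern $110$.

► **Lemma 4** (Three-leaf identity). *Let $T^*=((A,B),C)$ and $T=(A,(B,C))$, and put $\kappa=C(T,110)>0$. Then*

$$\Delta_{\mathbf p}(T,T^*)=\kappa\gamma\,\big(\beta p_A+(1-\alpha)p_{AB}-\beta p_C\big). \tag{2}$$

**Proof.** Let $D(\hat{\mathbf x})=C(T,\hat{\mathbf x})-C(T^*,\hat{\mathbf x})$. Exchanging $A$ and $C$ exchanges the two trees, so exchanging $\hat x_A$ and $\hat x_C$ negates $D$. In particular, $D=0$ when $\hat x_A=\hat x_C$. Also $D=0$ on $100$ and $001$, which cost nothing on either tree. This leaves $D(110)=\kappa$ and its mirror image $D(011)=-\kappa$. Hence

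$$D(\hat{\mathbf x})=\kappa\,\hat x_B\,(\hat x_A-\hat x_C).$$

By independence and (1),

$$\mathbb E[D(\hat{\mathbf x})\mid\mathbf x]=\kappa\gamma\,(\beta+\gamma x_B)(x_A-x_C).$$

The true patterns with $x_A\ne x_C$ are $100$, $110$ and $001$, and they give the three terms of (2). ◀

**Proof of Theorem 3.** If $p_C\ge 1/(1+\beta)$, then $\beta p_C\ge 1-p_C>p_A+p_{AB}$, so (2) is negative. Such lengths exist because $1/(1+\beta)<1$. ◀

### 3.3 Inconsistency of MFCP: a coupling for trees of any size

The proof of Theorem 3 is complete. We now give an independent argument for its extension to arbitrary topologies. In this subsection we identify each pattern with its set of $1$s.

Two trees $T_1,T_2$ are *neighbors* if they differ by one rooted nearest-neighbor interchange. This means that there are disjoint clusters $U,V,K$, common to both trees, that are joined as $((U,K),V)$ in $T_1$ and as $((V,K),U)$ in $T_2$, and that the trees otherwise agree. The only clusters not shared are $S_1=U\cup K$ in $T_1$ and $S_2=V\cup K$ in $T_2$. Every tree with $n\ge3$ leaves has a neighbor.

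► **Proposition 5** (Neighbors of any size). *Let $T_1,T_2$ be neighbors, let $w_P,w_N>0$, and let $\alpha,\beta\in(0,1/2)$. One of the two trees can be taken as $T^*$ and the other as $T$, with edge lengths $\mathbf p$ on $T^*$, so that $\Delta_{\mathbf p}(T,T^*)<0$.*

**Proof.** For an observed set $Y$, let $D(Y)=C(T_2,Y)-C(T_1,Y)$.

*Monotonicity.* Let $M(Y)$ be the minimum of $\operatorname{cost}(S;Y)$ over the shared clusters $S$, and let

$$s_k(Y)=\max\{0,\ M(Y)-\operatorname{cost}(S_k;Y)\}$$

be the amount saved by allowing $S_k$. Then $C(T_k,Y)=M(Y)-s_k(Y)$, so $D=s_1-s_2$.

Adding a new leaf $i$ to $Y$ changes $\operatorname{cost}(S;Y)$ by $-w_P$ if $i\in S$, and by $w_N$ otherwise. It therefore changes $M$ by an amount in $[-w_P,w_N]$. So $s_k$ cannot decrease if $i\in S_k$, and cannot increase if $i\notin S_k$. Consequently, adding leaves of $U$ cannot decrease $D$, and adding leaves of $V$ cannot increase it.

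*Coupling.* Independently declare each leaf *stuck at 1*, *stuck at 0* or *faithful*, with probabilities $\beta$, $\alpha$ and $\gamma$. Let $P$ be the set of leaves stuck at 1 and $F$ the set of faithful leaves. Then $Y_S=P\cup(F\cap S)$ is distributed as the observation of a mutation with true cluster $S$. By monotonicity,

$$D(Y_U)\ \ge\ D(P)\ \ge\ D(Y_V).$$

With positive probability, $P=K$ and every other leaf is faithful. In that event $Y_U=S_1$ and $Y_V=S_2$. Each of these is a cluster of only one tree, so $D(Y_U)>0>D(Y_V)$. Hence $\mathbb E D(Y_U)>\mathbb E D(Y_V)$.

It follows that $\mathbb E D(Y_U)>0$ or $\mathbb E D(Y_V)<0$. In the first case, take $T^*=T_2$ and let the length of the edge above $U$ tend to $1$, keeping all lengths positive. Since $\Delta_{\mathbf p}$ is linear in $\mathbf p$, we get $\Delta_{\mathbf p}(T_1,T_2)\to-\mathbb E D(Y_U)<0$. In the second case, take $T^*=T_1$ and do the same with the edge above $V$. Then $\Delta_{\mathbf p}(T_2,T_1)\to\mathbb E D(Y_V)<0$. ◀

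### 3.4 The estimator can be positively misleading

The estimator is *positively misleading* if it converges to one fixed incorrect tree as $m\to\infty$ [2]. Lemma 4 gives this conclusion of [8], along with the exact boundary of consistency on three leaves.

► **Corollary 6.** *Let $T^*=((A,B),C)$, $w_P,w_N>0$ and $\alpha,\beta\in(0,1/2)$. The MFCP objective is consistent at $(T^*,\mathbf p)$ if and only if*

$$(1-\alpha)\,p_{AB}>\beta\,\big(p_C-\min\{p_A,p_B\}\big). \tag{3}$$

*If $p_C\ge1/(1+\beta)$ and $p_A<p_B$, the estimator converges almost surely to $(A,(B,C))$.*

**Proof.** The only trees other than $T^*$ are $T=(A,(B,C))$ and $T'=(B,(A,C))$. Exchanging the names $A$ and $B$ shows that $\Delta_{\mathbf p}(T',T^*)$ is given by (2) with $p_B$ in place of $p_A$ and the same $\kappa$. Both differences are positive exactly when (3) holds.

If $p_C\ge1/(1+\beta)$ and $p_A<p_B$, then $\Delta_{\mathbf p}(T,T^*)$ is negative and smaller than $\Delta_{\mathbf p}(T',T^*)$. So $T$ is the unique minimizer of expected cost, and the estimator converges to it (Appendix A). ◀

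## 4 Discussion

The three-leaf proof uses only two features of the objective: it treats leaf labels symmetrically, and it charges nothing exactly when a pattern fits the tree. The weights enter only through the positive factor $\kappa$, which explains why no calibration of them can restore consistency. Both proofs remain valid, unchanged, whenever $\alpha\ge0$, $\beta>0$ and $\alpha+\beta<1$.

The bound $p_C\ge1/(1+\beta)$ was chosen for brevity, and (3) is the sharp condition on three leaves. For example, with $\alpha=0.2$ and $\beta=0.01$, consistency fails exactly when $p_C-\min\{p_A,p_B\}\ge80\,p_{AB}$.

Like Lemma 10 of [8], Proposition 5 does not prescribe which of the two neighbors is the true tree. Our results also do not address how often inconsistency occurs under realistic edge lengths, which [8] studies by simulation. An exact condition like (3) for larger trees would be a useful next step.

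## A Expected cost and convergence

For a fixed tree $T$, the total flip cost divided by $m$ is an average of bounded, independent, identically distributed variables. By the strong law of large numbers, it converges almost surely to $\mathbb E\,C(T,\hat{\mathbf x})$. There are finitely many trees on $n$ leaves, so almost surely every strict inequality between expected costs also holds between total costs for all large $m$. In particular, a tree that is strictly beaten in expectation is eventually never returned, and a unique minimizer of expected cost is eventually the only optimal tree.
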